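# Optimal Parallel Complexity of Newton-type Thresholding Methods for Sparse Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** One Newton step solves a least-squares problem, whatever its condition number $\kappa$. We determine how much of this advantage survives a sparsity constraint. Approximating sparse least squares within a constant factor is shown to be equivalent, up to polylogarithmic factors in parallel time, to evaluating Boolean circuits of depth $\sqrt\kappa$. Hence no method built from linear solves and thresholding improves the exponent of accelerated gradient descent, unless every polynomial-time computation can be parallelized to time $N^\delta$ for every $\delta>0$. For an approximation factor $C$ and a globally conditioned matrix, the complexity is $\sqrt\kappa/C$, and a regularized Newton direction attains it. For the Lasso, nonnegative least squares and smooth strongly convex minimization, both exponents in the bound $\sqrt\kappa\log(1/\varepsilon)$ are optimal in the same sense. The lower bounds concern explicit inputs and use no oracle model.

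## 1 Introduction

Given $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$ and an integer $k\ge1$, the sparse least-squares problem is
$$\mathrm{opt}:=\min\{\|y-Ax\|:\ \|x\|_0\le k\}.\tag{1}$$
Thresholding methods for (1) take a step along a search direction and then discard all but a few entries. Many of them use a Newton direction in place of the gradient. Examples are the regularized Newton direction [21], Newton hard thresholding pursuit [26], the compressed Newton direction of Meng and Zhao [22], and its sparse variant [24].

The global guarantees in [21, 22, 24] are linear rates under small restricted isometry constants, where gradient methods are already fast. The main attraction of Newton's method, however, is its indifference to conditioning. We therefore ask whether any Newton-type direction can reduce the number of iterations as a function of the restricted condition number $\kappa$.

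With gradient directions, hard thresholding needs about $\kappa$ iterations [2, 20], and acceleration reduces this to $\sqrt\kappa$ for the Lasso [19]. The matching lower bound of Nemirovski and Yudin [23] hides the objective behind an oracle. So do the lower bounds for second-order methods [1], parallel methods [11] and sparse proximal steps [14]. They do not answer the question, since a Newton method for (1) sees the whole objective. Moreover, linear solves do beat the accelerated rate for some related problems, such as $\ell_\infty$ regression [8].

Hardness results for explicit inputs concern other quantities. Linear programming is P-complete [12] and remains hard to parallelize when only an approximation is required [17]. Lin, Mirrokni and Woodruff [18] give a conditional lower bound, in terms of $\kappa$, on the sparsity of the output. We know of no earlier result that determines the dependence of the parallel time on $\kappa$.

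We prove the following.

* Solving (1) within a constant factor, or recovering a sparse vector up to the noise level, is equivalent to evaluating circuits of depth $\sqrt\kappa$ (Theorem 3.8). Any improvement of the exponent $1/2$ would parallelize all of P.
* If $A$ is globally conditioned, a Newton direction divides the number of iterations by $C$ at the price of a factor $C$ in the residual (Theorem 3.5). This trade-off is optimal in the same sense (Theorems 3.6 and 3.8).
* For the Lasso and two other convex problems, neither factor of $\sqrt\kappa\log(1/\varepsilon)$ can be polynomially improved, and the product cannot be replaced by a sum (Theorem 3.7 and Corollary 3.9).

The equivalence is unconditional. The resulting lower bounds assume Hypothesis (H) of Section 2.3.

The main difficulty is to simulate a circuit by a linear system of bounded norm whose errors do not grow from level to level. Our system is a chain of dictionaries, each consisting of two incoherent orthonormal bases [13]. Deciding which basis contains a vector is its only nonlinear operation, and Lemma 3.2 shows that this operation is universal.

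Several ingredients are borrowed: sign-vector fingerprints [7], evaluation of noncommutative polynomials at matrices [5], level-by-level arithmetization [15], and uncomputation [4]. The chain structure and the iteration of a hypothetical speed-up follow the quantum lower bound for matrix inversion of Harrow, Hassidim and Lloyd [16].

Section 2 describes the algorithms and the model of computation. Section 3 contains the analysis, and Section 4 summarizes the results and their limits.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_0$ is the number of nonzero entries of $x$. The operator $\mathcal H_s$ keeps $s$ entries of largest magnitude and zeroes the rest; it is the identity if $s\ge n$. We write $\mathbf e$ for the vector of ones and $v_+$ for the positive part of $v$. Logarithms have base two, and $\operatorname{polylog}N$ means $(\log N)^{O(1)}$.

## 2 Algorithms

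### 2.1 Conditioning and approximate solutions

Let $\kappa\ge1$ be an integer and put $K:=10^6\kappa^2k$. Sparsity of order $\kappa^2k$ is what iterative hard thresholding requires in general [20].

**Definition 2.1.** The matrix $A$ is *$\kappa$-restricted* if
$$\|v\|^2\le\|Av\|^2\le\kappa\|v\|^2\tag{2}$$
for all $K$-sparse $v$. It is *$\kappa$-conditioned* if (2) holds for all $v$.

After scaling, the first condition is the restricted isometry property $\delta_K\le(\kappa-1)/(\kappa+1)$.

**Definition 2.2.** A *$C$-solution* of (1) is a $K/2$-sparse vector $\hat x$ with
$$\|y-A\hat x\|\le C\,\mathrm{opt}+\|y\|/\kappa .$$
If $y=Ax+\eta$ and $x$ is $k$-sparse, a *$C$-estimate* of $x$ is any vector $\hat x$ with
$$\|\hat x-x\|\le C\|\eta\|+\|y\|/\kappa .$$

If $A$ is $\kappa$-restricted, every 2-solution is a 3-estimate, because $\|\hat x-x\|\le\|y-A\hat x\|+\|\eta\|$ and $\mathrm{opt}\le\|\eta\|$.

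### 2.2 Accelerated thresholding algorithms

The first algorithm is the standard accelerated scheme with restarts, with the projection replaced by hard thresholding.

**Algorithm 1. Accelerated hard thresholding (AHT)**

*Step 1.* Input $(A,y,k,\kappa)$. Set $J=\lceil23\sqrt\kappa\rceil$, $s=4J^2k$ and $\bar x=0$.

*Step 2.* Set $x_0=z_0=\mathcal H_k(\bar x)$. For $p=0,\dots,J-1$, put $\theta_p=2/(p+2)$ and
$$\begin{aligned}
w_p&=(1-\theta_p)x_p+\theta_pz_p,\\
z_{p+1}&=\mathcal H_s\big(z_p+\tfrac{p+1}{2}\,\mathbf d_p\big),\qquad \mathbf d_p=\kappa^{-1}A^\top(y-Aw_p),\\
x_{p+1}&=(1-\theta_p)x_p+\theta_pz_{p+1}.
\end{aligned}$$

*Step 3.* Let $\bar x$ be a vector of smallest residual among $x_1,\dots,x_J$.

Steps 2 and 3 form one *cycle* of $J$ iterations. Cycles are repeated a prescribed number of times.

**Algorithm 2. Accelerated Newton hard thresholding (ANHT)**

*Step 1.* Input $(A,y,k,\kappa)$ and $C\ge3$. Set $L=\lceil8\kappa/C^2\rceil$ and $Q=2(I+AA^\top/L)^{-1}$.

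*Step 2.* Run Algorithm 1 on $(Q^{1/2}A,\ Q^{1/2}y,\ k,\ 2L)$.

The matrix $Q^{1/2}$ need not be formed. Residuals are compared through $Q$, and the search direction is
$$\mathbf d_p=(A^\top A+LI)^{-1}A^\top(y-Aw_p),$$
which is the regularized Newton direction of [21].

### 2.3 General parallel algorithms

Inputs are rational, and $N$ denotes their length. The parameters $\kappa$, $C$ and $\log(1/\varepsilon)$ are written in unary.

**Definition 2.3.** A *parallel algorithm* is a family of Boolean circuits of fan-in two, one for each input length and choice of parameters. The circuits have size $2^{\operatorname{polylog}N}$ and can be generated in space $\operatorname{polylog}N$. The *time* of the algorithm is their depth.

We use two standard facts [6, 9].

* **(P1)** A function computable in polylogarithmic space has a parallel algorithm of polylogarithmic time. A parallel algorithm of time $t$ can be simulated in space $O(t)+\operatorname{polylog}N$.
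* **(P2)** Sorting, iterated sums and products, rational matrix inversion, and longest paths in acyclic graphs take polylogarithmic parallel time.

An instance of the *circuit value problem* has $S=2^D\ge2$ gates, indexed by $\{0,1\}^D$. Each gate has a level in $\{0,\dots,\Delta\}$, where $1\le\Delta\le S$. Gates of level 0 are constants, and every other gate is the NAND of two gates of lower level. The task is to find the value $o\in\{0,1\}$ of a designated gate. We call $S$ the size and $\Delta$ the depth. This problem is complete for P under logarithmic-space reductions; see [9].

**Hypothesis (H).** For some $\delta>0$, some language in P has no parallel algorithm of time $O(N^\delta)$.

If (H) fails, then by (P1) every polynomial-time problem can be solved in space $O(N^\delta)$ for every $\delta>0$. For comparison, the simulation of time $t$ by Williams [25] uses space $O(\sqrt{t\log t})$.

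**Remark 1.** By (P2), an iteration made of matrix products, full or compressed Newton systems, hard thresholding and least-squares pursuit takes polylogarithmic parallel time, provided that numbers are kept to polynomial length. This covers CNHT and CNHTP of [22], and it allows many subspaces and stepsizes to be tried at once. For CNOT and CNOTP of [22], our bounds apply to the total number of such steps, including those of the solver for the relaxed thresholding subproblem.

## 3 Theoretical analysis

We need three lemmas. The first is known.

**Lemma 3.1** ([20, Lemma 1]). *If $s\ge k$, $x$ is $k$-sparse and $z=\mathcal H_s(u)$, then $2\langle x-z,u-z\rangle\le\sqrt{k/s}\,\|x-z\|^2$.*

The second lemma is the core of the paper. It concerns functions $\varphi:\mathbb F_2^d\to\mathbb F_2$.

**Definition 3.1.** A *move of rank $r$* consists of two disjoint lists $\alpha,\beta$ of $r$ variables each, and a Boolean function $g(\omega,\gamma,\lambda,\mu)$. Here $\omega$ denotes the other $d-2r$ variables, $\gamma\in\mathbb F_2$ and $\lambda,\mu\in\mathbb F_2^r$.

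A function $\varphi$ is *admissible* for the move if, for each fixed $\omega$,
$$\varphi=\gamma\,(\alpha\cdot\beta)+\lambda\cdot\alpha+\mu\cdot\beta+\tau\tag{3}$$
with coefficients $\gamma,\lambda,\mu,\tau$ that may depend on $\omega$. These coefficients are unique. The move replaces $\varphi$ by $\varphi+g(\omega,\gamma,\lambda,\mu)$.

A move changes only $\tau$ and never reads it. It is therefore its own inverse, and it commutes with the addition of a constant.

**Lemma 3.2.** *Let $r\ge2$, and let a circuit of size $2^D$, depth $\Delta$ and value $o$ be given. There is a sequence of $T=O(\Delta D^2r^3)$ moves of rank $r$ on $d=O(D^2r^2)$ variables with the following properties.*

*(i) Starting from $\varphi_0=0$, each move meets an admissible function, and the resulting functions $\varphi_1,\dots,\varphi_T$ satisfy $\varphi_{T-1}=\varphi_T\equiv o$.*

*(ii) The moves can be tabulated from the circuit in space $(Dr)^{O(1)}$, and $T,d$ depend only on $D,\Delta,r$.*

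*Proof.* All arithmetic in this proof is over $\mathbb F_2$, and all matrices are $r\times r$.

A *key* of length $\ell$ is a tuple of matrices $U=(U_{i,e})$, where $1\le i\le\ell$ and $e\in\{0,1\}$. For an array $X:\{0,1\}^\ell\to\mathbb F_2$, put
$$\widehat X(U)=\sum_{j\in\{0,1\}^\ell}X(j)\,U_{1,j_1}U_{2,j_2}\cdots U_{\ell,j_\ell}.$$

We store matrices in *registers*. Each register $R$ has its own matrix $\Lambda_R$ of *dual variables*. Some registers, called *slots*, also have their own key, whose entries are *key variables*. We use

* two slots with keys of length $D$;
* $2D+1$ auxiliary slots with keys of length $5D$;
* two work registers $R_1,R_2$;
* scratch registers $Y_1,\dots,Y_{5D}$.

The dual and key variables together are the $d=O(D^2r^2)$ variables. Until the output is read, the current function has the form
$$\varphi=\sum_R\langle\Lambda_R,[R]\rangle .\tag{4}$$
Here $\langle\cdot,\cdot\rangle$ is the entrywise inner product, and the *content* $[R]$ is a matrix-valued function of the key variables. Initially all contents are zero. A function of the key variables is *explicit* if it can be evaluated from the circuit in space $(Dr)^{O(1)}$.

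*Step 1: products.* Let $W$ be an explicit matrix and let $R\notin\{R_1,R_2\}$. Choose $\alpha,\beta$ among the dual variables of $R_1$ and $R_2$. By (4), $\varphi$ is admissible with $\gamma=0$, and $\lambda,\mu$ list the corresponding entries of $[R_1]$ and $[R_2]$.

A move with $g=\langle\Lambda_R,W\rangle$ adds $W$ to $[R]$. Next, for each triple $(p,q,j)$, choose $\alpha,\beta$ to include $(\Lambda_{R_1})_{pq}$ and $(\Lambda_{R_2})_{qj}$, and take
$$g=[R_1]_{pq}\,[R_2]_{qj}\sum_i(\Lambda_R)_{ij}W_{ip}.$$
These $r^3$ moves add $W[R_1][R_2]$ to $[R]$.

*Step 2: queries.* Suppose that a slot with key $U$ of length $\ell$ contains $\widehat X(U)$, that no other content depends on $U$, and that the scratch registers are zero. Let $V$ be a key of length $\ell$ whose entries are explicit and independent of $U$. Let $R$ be any other non-scratch register. We claim that at most $4\ell r^2$ moves, which do not depend on $X$, add $\widehat X(V)$ to $[R]$ and change nothing else. We call this a *query* at $V$.

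Define
$$\begin{aligned}
N_i&=\sum_jX(j)\,U_{i+1,j_{i+1}}\cdots U_{\ell,j_\ell}\,V_{1,j_1}\cdots V_{i,j_i},\\
G_{i,e}&=\sum_{j:\,j_i=e}X(j)\,U_{i+1,j_{i+1}}\cdots U_{\ell,j_\ell}\,V_{1,j_1}\cdots V_{i-1,j_{i-1}}.
\end{aligned}$$
Then $N_0=\widehat X(U)$, $N_\ell=\widehat X(V)$, and
$$N_{i-1}=U_{i,0}G_{i,0}+U_{i,1}G_{i,1},\qquad N_i=G_{i,0}V_{i,0}+G_{i,1}V_{i,1}.\tag{5}$$
The matrices $G_{i,e}$ do not depend on $U_{i,0},U_{i,1}$.

For this step, write $Y_0$ for the slot and let $Y_\ell$ stand for $R$. *Stage $i$* starts when $Y_0,\dots,Y_{i-1}$ contain $N_0,\dots,N_{i-1}$ and no other content depends on $U_{i,0},U_{i,1}$. It makes one move for each triple $(e,p,q)$.

For this move, let $\alpha$ be column $q$ of $\Lambda_{Y_{i-1}}$, and let $\beta$ be column $p$ of $U_{i,e}$. Fix all other variables. By (5), the terms of (4) that contain $\alpha$ sum to $(G_{i,e})_{pq}\,(\alpha\cdot\beta)$ plus a linear function of $\alpha$. The other terms are affine in $\beta$, because each product in $N_0,\dots,N_{i-1}$ contains $U_{i,e}$ at most once. Thus $\varphi$ is admissible, with
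$$\gamma=(G_{i,e})_{pq}.$$
Take $g=\gamma\,\langle\Lambda_{Y_i},E_{pq}V_{i,e}\rangle$, where $E_{pq}$ is the matrix unit. The move adds $(G_{i,e})_{pq}E_{pq}V_{i,e}$ to $[Y_i]$. This matrix does not depend on $U_{i,0},U_{i,1}$, so the assumption of the stage persists. By (5), the $2r^2$ moves of the stage add $N_i$ to $[Y_i]$.

Run stages $1,\dots,\ell$. Then $[R]$ has gained $\widehat X(V)$ and is still independent of $U$. Running stages $\ell-1,\dots,1$ again clears the scratch registers. This proves the claim.

*Step 3: one level of the circuit.* For $t\ge1$, let $\chi_t$ be the indicator of the gates of level $t$. Let $W_t(c,a,b)=1$ exactly when $c$ has level $t$, first input $a$ and second input $b$. Let $\chi_0$ list the constants of level 0 and vanish elsewhere, and put $W_0=0$. For an array $X$ on the gates, define
$$(\Phi_tX)(c)=X(c)+\chi_t(c)+\sum_{a,b}W_t(c,a,b)X(a)X(b).$$
The map $\Phi_t$ changes only level $t$, by an amount that depends only on lower levels. Hence it is an involution. The array $\Phi_\Delta\cdots\Phi_0(0)$ lists the values of all gates. The functions $\widehat\chi_t$ and $\widehat W_t$ are explicit, since their defining sums can be evaluated term by term.

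Let $U,U'$ be the keys of the two short slots. Suppose that the first slot contains $\widehat X(U)$, the content of the second depends only on $U'$, and all other registers are zero. We show how to add $\widehat{\Phi_tX}(U')$ to the second slot.

Define arrays on $\{0,1\}^{5D}$ by
$$Z_0(c,a,b,a',b')=W_t(c,a,b)X(a')X(b'),\qquad Z_i(j)=Z_{i-1}(j)\,\mathbf 1[j_{D+i}=j_{3D+i}]$$
for $1\le i\le2D$. In turn, we fill auxiliary slot $i=0,\dots,2D$ with $\widehat Z_i$ evaluated at its own key.

Split the key of slot 0 into consecutive parts $V,V',V''$ of lengths $3D,D,D$. The required content is $\widehat W_t(V)\widehat X(V')\widehat X(V'')$. Two queries put the last two factors into $R_1,R_2$. Step 1 adds the product to slot 0, and the same two queries clear $R_1,R_2$.

Now let $i\ge1$, and let $V$ be the key of slot $i$. Let $V^e$ be $V$ with $V_{D+i,1-e}$ and $V_{3D+i,1-e}$ replaced by zero. Then
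$$\widehat Z_i(V)=\widehat Z_{i-1}(V^0)+\widehat Z_{i-1}(V^1),$$
so two queries to slot $i-1$ suffice.

The array $Z_{2D}$ equals $Z_0$ where $(a,b)=(a',b')$ and vanishes elsewhere. Let $(U',I)$ be $U'$ extended to length $5D$ by pairs of identity matrices. Then
$$\widehat{\Phi_tX}(U')=\widehat X(U')+\widehat\chi_t(U')+\widehat Z_{2D}(U',I).$$
Two queries and one move add this matrix to the second short slot. Finally, clear the auxiliary slots in the order $2D,\dots,0$ by repeating the operations that filled them.

Every query meets the assumptions of Step 2. Indeed, between queries each slot depends only on its own key. The work registers depend only on the key of auxiliary slot 0, and they are zero whenever that slot is queried. The total number of moves is $O(D^2r^2+r^3)$.

Now repeat the procedure with the two short slots exchanged. If the second slot was initially zero, this adds $\widehat{\Phi_t\Phi_tX}(U)=\widehat X(U)$ to the first slot and clears it. The stored array has thus changed from $X$ to $\Phi_tX$, and it has moved to the other slot.

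*Step 4: output.* Apply Step 3 for $t=0,\dots,\Delta$, starting from $X=0$. Let $c$ be the output gate. A query at the key with $V_{i,c_i}=I$ and $V_{i,1-c_i}=0$ puts $oI$ into $R_1$. One move as in Step 1, with $g=[R_1]_{11}$, adds the constant $o$ to $\varphi$.

Then apply all earlier moves in reverse order. They are involutions that commute with adding a constant, so the result is the constant function $o$. Append one move with $g=0$. The bounds on $T$, $d$ and the space follow from the construction. ∎

We next turn the moves into a real matrix. Put
$$n_0=2^{d-2r},\qquad f_t=2^{-r}(-1)^{\varphi_t}\in\mathbb R^{2^d},$$
so that $\|f_t\|^2=n_0$ and $f_T=(-1)^of_0$.

Move $t$ divides $\mathbb F_2^d$ into $n_0$ *cubes*, one for each $\omega$. Each tuple $(\omega,\gamma,\lambda,\mu,\tau)$ defines an *atom* $p\in\mathbb R^{2^d}$, which vanishes off the cube $\omega$ and equals
$$2^{-r}(-1)^{\gamma(\alpha\cdot\beta)+\lambda\cdot\alpha+\mu\cdot\beta+\tau}$$
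on it. The *sign* of the atom is $\sigma(p)=(-1)^{g(\omega,\gamma,\lambda,\mu)}$.

Let $P_t$ have the atoms of move $t$ as columns, and let $\Sigma_t$ be the diagonal matrix of their signs. For $z=(z_1,\dots,z_T)$, define
$$(Bz)_t=P_{t+1}z_{t+1}-P_t\Sigma_tz_t,\qquad 0\le t\le T,\tag{6}$$
where terms with an index outside $\{1,\dots,T\}$ are omitted. The matrix $B$ is computable in space $(Dr)^{O(1)}$, without evaluating the circuit.

By admissibility, the restriction of $f_{t-1}$ to each cube of move $t$ is an atom. We call these atoms *active*, and let $z^*=(z_1^*,\dots,z_T^*)$ be their indicator vector.

**Lemma 3.3.**

*(i) $\|B\|\le4$.*

*(ii) $\|z^*\|_0=Tn_0$, $P_tz_t^*=f_{t-1}$ and $P_t\Sigma_tz^*_t=f_t$.*

*(iii) Let $p$ be an atom of move $t$. The numbers $\langle f_{t-1},p\rangle$ and $\langle f_t,\sigma(p)p\rangle$ both equal $1$ if $p$ is active, and both equal $-1$ if $-p$ is active. Otherwise both have modulus at most $2^{-r}$.*

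*(iv) The vector $F=(f_0,\dots,f_T)$ satisfies $\|B^\top F\|_\infty\le2^{1-r}$.*

*Proof.* For fixed $(\gamma,\tau)$, the atoms of a move form an orthonormal basis, by orthogonality of characters. Hence $\|P_t\|=2$, and (6) gives (i). Part (ii) restates the definition of a move.

For (iii), let $p^*$ be the active atom on the cube of $p$. The two numbers are $\langle p^*,p\rangle$ and $\sigma(p)\sigma(p^*)\langle p^*,p\rangle$. If $p=\pm p^*$, the signs agree, since $g$ does not depend on $\tau$. Any other atom with the same $\gamma$ is orthogonal to $p^*$. If the values of $\gamma$ differ, then for some $\lambda,\mu$,
$$\langle p^*,p\rangle=\pm2^{-2r}\sum_{\alpha,\beta}(-1)^{\alpha\cdot\beta+\lambda\cdot\alpha+\mu\cdot\beta}=\pm2^{-r},$$
because the sum over $\alpha$ vanishes unless $\beta=\lambda$.

Finally, the entry of $B^\top F$ at $p$ is the difference of the two numbers in (iii). This gives (iv). ∎

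### 3.1 Theoretical results for AHT and ANHT

**Theorem 3.4.** *Let $A$ be $\kappa$-restricted. After $E$ cycles, the output of AHT is $4J^3k$-sparse and satisfies*
$$\|y-A\bar x\|\le2\,\mathrm{opt}+4^{-E}\|y\|.\tag{7}$$
*In particular, AHT finds a 2-solution in $O(\sqrt\kappa\log2\kappa)$ iterations.*

*Proof.* Since $\theta_0=1$, each $x_p$ with $p\ge1$ is a combination of $z_1,\dots,z_p$. It therefore has at most $Js=4J^3k\le6\cdot10^4\kappa^{3/2}k$ nonzero entries. All uses of (2) below are thus within order $K$.

Let $x^*$ solve (1). Put $f(x)=\frac12\|y-Ax\|^2$, $e_p=f(x_p)-f(x^*)$ and $a_p=p(p+1)/2$. Let $\tilde f\le f$ be the linearization of $f$ at $w_p$. Since $x_{p+1}-w_p=\theta_p(z_{p+1}-z_p)$, inequality (2) gives
$$f(x_{p+1})\le(1-\theta_p)f(x_p)+\theta_p\tilde f(z_{p+1})+\tfrac12\kappa\theta_p^2\|z_{p+1}-z_p\|^2 .$$
Multiplying by $a_{p+1}$ yields
$$a_{p+1}f(x_{p+1})\le a_pf(x_p)+q(z_{p+1}),\qquad q(z):=(p+1)\tilde f(z)+\kappa\|z-z_p\|^2 .$$
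Up to a constant, $q(z)=\kappa\|z-u\|^2$ with $u=z_p+\frac{p+1}2\mathbf d_p$. As $\sqrt{k/s}=1/(2J)$, Lemma 3.1 shows that
$$q(z_{p+1})\le q(x^*)-\big(1-\tfrac1{2J}\big)\kappa\|x^*-z_{p+1}\|^2 .$$
Consequently,
$$a_{p+1}e_{p+1}+\big(1-\tfrac1{2J}\big)\kappa\|x^*-z_{p+1}\|^2\le a_pe_p+\kappa\|x^*-z_p\|^2 .$$

If $e_1,\dots,e_J$ are all positive, iterating this inequality and using $(1-\frac1{2J})^J\ge\frac12$ gives $e_J\le4\kappa\|x^*-z_0\|^2/J^2$. Otherwise $\min_{p\ge1}e_p\le0$. Since $J^2\ge512\kappa$, in both cases
$$\|y-A\bar x_{\rm new}\|\le\mathrm{opt}+\tfrac18\|x^*-z_0\| .$$
The vector $z_0$ is a best $k$-term approximation of $\bar x_{\rm old}$, so
$$\|x^*-z_0\|\le2\|x^*-\bar x_{\rm old}\|\le2\big(\mathrm{opt}+\|y-A\bar x_{\rm old}\|\big).$$
Now (7) follows by induction on $E$. ∎

**Theorem 3.5.** *Let $A$ be $\kappa$-conditioned and $C\ge3$. Then ANHT finds a $C$-solution in $O\big((1+\sqrt\kappa/C)\log C\kappa\big)$ iterations.*

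*Proof.* The eigenvalues of $A^\top QA$ have the form $2L\lambda/(\lambda+L)$ with $\lambda\ge1$. They lie in $[1,2L]$, so Theorem 3.4 applies to the transformed problem.

The eigenvalues of $Q$ lie in $[2/(1+\kappa/L),\,2]$, and $1+\kappa/L\le1+C^2/8\le C^2/4$. Hence (7) for the transformed problem implies
$$\|y-A\bar x\|\le\tfrac C2\big(2\,\mathrm{opt}+4^{-E}\|y\|\big).$$
Take $E=\lceil\log C\kappa\rceil$. Each cycle has $O(\sqrt L)$ iterations. Since $L\le\kappa$, the output has at most $6\cdot10^4(2\kappa)^{3/2}k\le K/2$ nonzero entries. ∎

### 3.2 Theoretical results for arbitrary algorithms

Fix a circuit of size $S$, depth $\Delta$ and value $o$, and an integer $M\ge4$. Apply Lemmas 3.2 and 3.3 with
$$r=\lceil\log(5\cdot10^4M^3)\rceil,$$
and put $\kappa=25M^2$ and $k=Tn_0$. There is an absolute constant $c_0$ such that
$$12\,T\le c_0\,\Delta\log^5(MS).\tag{8}$$
All instances below are computable from the circuit in space $\operatorname{polylog}(MS)$. Their dimensions depend only on $S,\Delta,M$, and their length is $2^{\operatorname{polylog}(MS)}$.

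**Theorem 3.6.** *Let $C\ge2$ be an integer, and suppose that $M\ge c_0C\Delta\log^5(MS)$.*

*(i) One can construct an instance of (1) with a $\kappa$-conditioned matrix such that, for every $C$-solution $\hat x$,*
$$o=0\iff\|y-A\hat x\|<2C\sqrt k .$$

*(ii) One can construct a $\kappa$-restricted matrix $A$ and a vector $y=Ax+\eta$, with $x$ $k$-sparse, such that the last entry of every $C$-estimate of $x$ has sign $(-1)^o$.*

*Proof.* By (8), $M\ge12CT$. Put $u=(f_0,0,\dots,0)$ and $u'=(0,\dots,0,f_0)$. These vectors are known, since $f_0=2^{-r}\mathbf e$. Lemma 3.3 gives
$$Bz^*=u-(-1)^ou',\qquad\|z^*\|^2=k,\qquad\langle F,u\rangle=n_0,\qquad\langle F,u'\rangle=(-1)^on_0.$$

We have $\|F\|^2=(T+1)n_0\le2k$, and the choice of $r$ gives $M2^{1-r}\sqrt K\le\sqrt k$. Let $v$ be any vector and let $z$ be $K$-sparse, so that $\|z\|_1\le\sqrt K\|z\|$. By Lemma 3.3(iv),
$$\begin{aligned}
M|\langle F,v\rangle|&\le\|F\|\,\|M(v-Bz)\|+M2^{1-r}\|z\|_1\\
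&\le\sqrt{3k}\,\big(\|M(v-Bz)\|^2+\|z\|^2\big)^{1/2}.
\end{aligned}\tag{9}$$

(i) Let
$$A=\begin{pmatrix}MB\\ I\end{pmatrix},\qquad y=\begin{pmatrix}M(u-u')\\0\end{pmatrix}.$$
The eigenvalues of $A^\top A$ lie in $[1,16M^2+1]$, and $\|y\|/\kappa\le\sqrt k$.

*Case 1: $o=0$.* Then $\mathrm{opt}\le\|y-Az^*\|=\sqrt k$. Every $C$-solution has residual at most $(C+1)\sqrt k<2C\sqrt k$.

*Case 2: $o=1$.* Then $\langle F,u-u'\rangle=2n_0$. By (9), every $K$-sparse $z$ satisfies
$$\|y-Az\|\ge\frac{2Mn_0}{\sqrt{3k}}=\frac{2M}{\sqrt3\,T}\sqrt k>2C\sqrt k .$$

(ii) Choose an integer $h$ with $3C\sqrt k\le h\le4C\sqrt k$, and let
$$A=\begin{pmatrix}MB&(M/h)u'\\2I&0\end{pmatrix},\qquad y=\begin{pmatrix}Mu\\0\end{pmatrix},\qquad x=\begin{pmatrix}z^*\\(-1)^oh\end{pmatrix}.$$
Since $\|u'\|\le h$, we have $\|A\|^2\le17M^2+4\le\kappa$.

The vector $x$ has $k+1$ nonzero entries. The sparsity parameter of this instance is therefore $k+1$, and we must check (2) up to order $10^6\kappa^2(k+1)\le2K$. For $2K$-sparse $z$, the proof of (9) gives the same inequality with $\sqrt{4k}$ in place of $\sqrt{3k}$.

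Let $(z,\xi)$ be $2K$-sparse, and put $e=M(Bz+\xi u'/h)$. Taking $v=-\xi u'/h$ gives
$$\xi^2\le\frac{4kh^2}{M^2n_0^2}\big(\|e\|^2+\|z\|^2\big)\le\Big(\frac{8CT}{M}\Big)^2\big(\|e\|^2+\|z\|^2\big)\le\|e\|^2+\|z\|^2 .$$
Hence $\xi^2+\|z\|^2\le\|e\|^2+4\|z\|^2=\|A(z,\xi)\|^2$, and $A$ is $\kappa$-restricted.

Finally, $\eta=y-Ax=(0,-2z^*)$ has norm $2\sqrt k$. A $C$-estimate is within distance $(2C+1)\sqrt k<h$ of $x$, so its last entry has sign $(-1)^o$. Renaming $k+1$ as $k$ gives the statement. ∎

For convex problems, the same matrix also determines the dependence on the accuracy.

**Theorem 3.7.** *Let $\ell\ge\log M$ be an integer with $M\ell\ge c_0\Delta\log^5(MS)$, and put $\varepsilon=2^{-5\ell}$. For each of the following problems, one can construct an instance with minimizer $x^\circ$ such that $o$ can be read, in polylogarithmic parallel time, from any $\hat x$ with $\|\hat x-x^\circ\|\le\varepsilon\|x^\circ\|$:*

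*(i) minimizing $\frac12\|y-Ax\|^2$ over $x\ge0$, with $A$ $\kappa$-conditioned;*

*(ii) minimizing $\frac12\|y-Ax\|^2+\lambda\|x\|_1$, with $A$ $\kappa$-conditioned;*

*(iii) minimizing $\frac12\|x\|^2-\langle b,x\rangle+\frac12\|(Gx-w)_+\|^2$ with $1+\|G\|^2\le\kappa$. This function is 1-strongly convex and has a $\kappa$-Lipschitz gradient.*

*Proof.* Delete the row block $t=T$ from $B$ and from $u$, and keep their names. Put $\rho=1-2/M$. Let $w$ be the vector whose entries on the atoms of move $t$ all equal
$$w_t=(4-\rho)\rho^{t-1}\quad(t<T),\qquad w_T=(2M-\rho)\rho^{T-1}.$$
Note that $3\rho^{t-1}\le w_t\le2M$ for all $t$.

(i) Let
$$A=\begin{pmatrix}MB\\I\end{pmatrix},\qquad y=\begin{pmatrix}Mu\\-w\end{pmatrix},\qquad z^\circ=(\rho z_1^*,\rho^2z_2^*,\dots,\rho^Tz_T^*).$$
We show that $z^\circ$ is the minimizer. By Lemma 3.3(ii), the vector $v^\circ:=M(u-Bz^\circ)$ has blocks $2\rho^tf_t$ for $0\le t<T$. The gradient at $z^\circ$ is $\nabla=-MB^\top v^\circ+z^\circ+w$. Its entry at an atom $p$ of move $t$ is
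$$\nabla_p=-2M\rho^{t-1}\big(\langle f_{t-1},p\rangle-\rho\langle f_t,\sigma(p)p\rangle\big)+z^\circ_p+w_t,\tag{10}$$
where the second inner product is omitted if $t=T$. Lemma 3.3(iii) leaves three cases.

* If $p$ is active, then $\nabla_p=0$ by the choice of $w_t$.
* If $-p$ is active, the first term of (10) lies in $[0,2M]$.
* Otherwise, the first term has modulus at most $4M2^{-r}\rho^{t-1}\le\rho^{t-1}$.

Thus $0\le\nabla\le4M\mathbf e$, and $\nabla$ vanishes on the support of $z^\circ$. These are the optimality conditions, and the minimizer is unique by strong convexity.

Since $\varphi_{T-1}\equiv o$, the active atoms of the last move have indices $(\omega,0,0,0,o)$. The last block of $z^\circ$ is therefore one of two known vectors, at distance $\rho^T\sqrt{2n_0}$ from each other.

For $M\ge4$ we have $\rho\ge2^{-4/M}$. Since $T\le M\ell$ and $M\le2^\ell$, it follows that $\varepsilon\le\rho^T/M$. Also $\|z^\circ\|^2\le n_0M/2$. Hence
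$$\varepsilon\|z^\circ\|\le\rho^T\sqrt{n_0/(2M)}<\tfrac12\rho^T\sqrt{2n_0},\tag{11}$$
and the nearer of the two vectors reveals $o$.

(ii) Take $\lambda=2M$ and add $2M\mathbf e$ to the lower block of $y$. The gradient of the quadratic part at $z^\circ$ becomes $\nabla-2M\mathbf e$. It equals $-\lambda$ on the support of $z^\circ$ and lies in $[-\lambda,\lambda]$ elsewhere. So $z^\circ$ is again the minimizer.

(iii) Take $b=Mu$ and $G=MB^\top$. Then $(Gv^\circ-w)_+=(z^\circ-\nabla)_+=z^\circ$. The gradient at $v^\circ$ is $v^\circ-Mu+MBz^\circ=0$, so $v^\circ$ is the minimizer. Its last block is $(-1)^o\,2\rho^{T-1}f_0$. Since $\|v^\circ\|=2\|z^\circ\|/\rho$, inequality (11) gives $\varepsilon\|v^\circ\|<2\rho^{T-1}\|f_0\|$. The inner product of $f_0$ with the last block of $\hat x$ therefore has sign $(-1)^o$. ∎

### 3.3 Computational complexity

We can now state the main result.

**Theorem 3.8.** *Fix $a\in(0,1)$, an integer $C_0\ge3$ and a rational $\zeta\in[0,\frac12)$. Put $C(\kappa)=C_0\lceil\kappa^\zeta\rceil$. The following statements are equivalent.*

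*(a) Circuits of size $S$ and depth $\Delta$ can be evaluated in parallel time $\Delta^a\operatorname{polylog}S$.*

*(b) For $\kappa$-restricted matrices, a 2-solution can be found in parallel time $\kappa^{a/2}\operatorname{polylog}N$.*

*(c) For $\kappa$-restricted matrices, a $C_0$-estimate can be found in parallel time $\kappa^{a/2}\operatorname{polylog}N$.*

*(d) For $\kappa$-conditioned matrices, a $C(\kappa)$-solution can be found in parallel time $(1+\sqrt\kappa/C(\kappa))^a\operatorname{polylog}N$.*

*Under Hypothesis (H), all four are false.*

*Proof.* Any generated circuit, with its input fixed, can be rewritten in polylogarithmic space as one instance of the circuit value problem for each output bit. To do so, replace its gates by NAND gates, and take longest-path lengths as levels, using (P1) and (P2). The depth grows by a constant factor.

*(a) implies (b) and (d).* Run AHT or ANHT in exact arithmetic with a common denominator. Each iteration adds at most a fixed polynomial in $N$ to the length of the numbers, so all lengths stay polynomial. By (P2) and Theorems 3.4 and 3.5, the two algorithms are circuits of depth $\sqrt\kappa\operatorname{polylog}N$ and $(1+\sqrt\kappa/C(\kappa))\operatorname{polylog}N$. Evaluate all their output bits simultaneously by (a).

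*(b) implies (c).* A 2-solution is a 3-estimate.

*(d) implies (a).* Given a circuit, let $M\ge4$ be the least power of two with
$$M\ge c_0\,C(25M^2)\,\Delta\log^5(MS).$$
It exists and is $S^{O(1)}$, because $\zeta<\frac12$. By minimality, $\kappa=25M^2$ satisfies $\sqrt\kappa/C(\kappa)\le\Delta\operatorname{polylog}S$. Construct the instance of Theorem 3.6(i), apply (d), and compare the squared residual with $4C(\kappa)^2k$. Since $\log N=\operatorname{polylog}S$, facts (P1) and (P2) bound the total time by $\Delta^a\operatorname{polylog}S$.

*(c) implies (a).* Use the same argument with $\zeta=0$ and Theorem 3.6(ii).

*(a) contradicts (H).* Fix an instance of size $S$ and depth $\Delta$ as the input of the circuit provided by (a). This gives, in polylogarithmic space, a new instance with the same value, size $2^{\operatorname{polylog}S}$ and depth $\Delta^a\operatorname{polylog}S$. Repeat this $j$ times, for a constant $j$, and evaluate the last instance by (a). The size remains $2^{\operatorname{polylog}S}$, and the total time is at most $S^{a^j}\operatorname{polylog}S$.

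Every language in P reduces to instances with $S=N^{O(1)}$. Taking $j$ large gives it a parallel algorithm of time $O(N^\delta)$ for any prescribed $\delta>0$. ∎

**Corollary 3.9.** *Assume (H). None of the three problems in Theorem 3.7 can be solved to relative error $\varepsilon$ in parallel time*
$$\kappa^{a/2}\log^{a'}(1/\varepsilon)\operatorname{polylog}N\quad\text{with }a,a'\ge0\text{ and }\min\{a,a'\}<1,$$
*or in parallel time $\big(\sqrt\kappa+\log(1/\varepsilon)\big)\operatorname{polylog}N$.*

*Proof.* Apply Theorem 3.7 with the following parameters, where the polylogarithmic factors are large enough for its hypothesis.

* If $a<1$, take $M=\Delta\operatorname{polylog}S$ and $\ell=\lceil\log M\rceil$.
* If $a'<1$, take $M=4$ and $\ell=\Delta\operatorname{polylog}S$.
* For the additive bound, take $M=\ell=\sqrt\Delta\operatorname{polylog}S$.

In each case, statement (a) of Theorem 3.8 follows for some exponent below 1. ∎

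In particular, the bound $\kappa^{O(1)}+\log\log(1/\varepsilon)$ that one might expect from a globalized Newton method is impossible under (H). Table 1 collects the results.

| Task | Sufficient iterations | Excluded under (H), for every $a<1$ |
|---|---|---|
| 2-solution or 3-estimate, $\kappa$-restricted | $O(\sqrt\kappa\log2\kappa)$, AHT | $\kappa^{a/2}$ |
| $C$-solution with $C=C(\kappa)$, $\kappa$-conditioned | $O((1+\sqrt\kappa/C)\log2\kappa)$, ANHT | $(1+\sqrt\kappa/C)^a$ |
| Convex problems of Theorem 3.7 | $O(\sqrt\kappa\log(1/\varepsilon))$, FISTA [3] with restarts | $(\sqrt\kappa\log(1/\varepsilon))^a$ |

*Table 1. The entries of the last column remain excluded after multiplication by $\operatorname{polylog}N$.*

**Remark 2.** The matrices constructed above have full column rank, so the obstruction is present even when the Hessian is invertible. Statements (b) and (c) are also unaffected by requiring $m\ll n$. For a prime $p\ge9K$, DeVore's matrix [10] has $p^2$ rows and $p^4$ columns. Each column has $p$ ones, and two columns share at most three. By Gershgorin's theorem, a rational multiple of it satisfies (2) at order $K$ with $\kappa=3$. Append it as a diagonal block, with $p$ large, and extend $y$ by zeros. The proof of Theorem 3.6 is unchanged.

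## 4 Summary

Sparse least squares with condition number $\kappa$ is as hard to parallelize as a general circuit of depth $\sqrt\kappa$, and no harder. Under Hypothesis (H), the accelerated gradient exponent is therefore optimal among all deterministic parallel algorithms, including those that use full or compressed Newton directions. For globally conditioned matrices, a Newton direction allows iterations to be exchanged for accuracy, and ANHT does so at the optimal rate.

The lower bounds are worst-case statements, and the reductions have quasi-polynomial size. The hard recovery instances contain nonzero deterministic noise. We have not determined whether the exponent $1/2$ is also optimal for noiseless measurements.
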